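\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{\bf Global Thresholds and the Number of Limit Cycles\\
in a Spiking NOD Controller with Slow Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking Nonlinear Opinion Dynamics (S-NOD) is a planar excitable model that turns evidence for an option into a train of opinion spikes. Belaustegui, Franci and Leonard gave conditions under which its equilibrium is unique and undergoes two Hopf bifurcations as the input grows, with at least one limit cycle between them. Under the same conditions, we compute the first Lyapunov coefficient at both bifurcations in closed form. For sufficiently slow recovery, and for all but at most three values of the basal sensitivity, we then find the exact number of limit cycles at every input. Between the Hopf points there is one, and it attracts every nonconstant trajectory. Next to a subcritical Hopf point there is a window, whose width we compute to leading order, with exactly two. Beyond these ranges the equilibrium is globally asymptotically stable. In the same regime, the spiking frequency is not monotone in the input. Finally, three limit cycles can coexist if the determinant condition in the hypotheses is dropped.
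\end{abstract}

\section{Introduction}

A decision-making element in a control loop should rest when evidence is weak and act when evidence is strong. Its designer needs to know where the change occurs, and whether the response to a constant input depends on the past.

Nonlinear Opinion Dynamics (NOD) \cite{BFL} forms decisions through a bifurcation with tunable sensitivity. Spiking NOD (S-NOD), introduced in \cite{Cathcart} and applied there to robot navigation, adds a slow recovery variable, so that decisions take the form of spikes. A unique spiking cycle for suitable inputs is described in \cite{Cathcart} without proof. The closest rigorous work is by Belaustegui, Franci and Leonard \cite{Source}. Their main theorem gives two Hopf bifurcations, at inputs $b^*<b^\dagger$, and they deduce that a limit cycle exists in between. They leave open the criticality of the bifurcations and the monotonicity of the frequency. Their theorems do not bound the number of cycles or exclude spiking outside $(b^*,b^\dagger)$. Criticality and frequency curves have since been obtained for a different spiking element, a sigmoid in feedback with a linear filter \cite{Fyon,Lorden}. Those results do not cover S-NOD, where recovery acts multiplicatively.

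When recovery is slow, cycles near a threshold are canard cycles. The theory in \cite{DR96,KS,DR09,DDR14,DDRbook} reduces their number to the zeros of a slow divergence integral, which must be counted separately for each model. This has been done, for example, for predator--prey systems \cite{LiZhu} and for quintic Li\'enard systems \cite{CCX}, and we follow the same strategy. Our main work is to prove that, under the hypotheses of \cite{Source}, the integral for S-NOD has at most one nontrivial zero.

Section~\ref{sec:model} describes the model and those hypotheses. Section~\ref{sec:local} gives an exact criticality test, valid for every timescale ratio allowed in \cite{Source}. Section~\ref{sec:global} proves the main result, Thm.~\ref{thm:main}, which counts the limit cycles at every input. It requires a sufficiently small timescale ratio and excludes at most three values of the basal sensitivity. Section~\ref{sec:tune} describes how the onset of spiking can be tuned, and shows that in this regime the frequency both rises and falls with the input.

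\section{S-NOD and its nullclines}\label{sec:model}

The opinion $z$ and the recovery state $s$ obey
\[
\dot z=-dz+\tanh\big((kz^2+\mu_0-s)az+b\big),\qquad \dot s=\varepsilon(-s+k_sz^4),
\]
where $a,d,k,k_s,\varepsilon>0$, $\mu_0\ge0$ is the basal sensitivity, and $b$ is a constant input. Put
\[
x=dz,\quad y=as/d,\quad \mu=a\mu_0/d,\quad \kappa=ak/d^3,\quad \sigma=ak_s/d^5 .
\]
Multiplying time by $d$ and writing $\varepsilon$ again for $\varepsilon/d$ gives
\begin{equation}\label{eq:sys}
\dot x=-x+\tanh\big(x(\kappa x^2+\mu-y)+b\big),\qquad \dot y=\varepsilon(\sigma x^4-y).
\end{equation}
By the symmetry $(x,b)\mapsto(-x,-b)$ we take $b\ge0$. Throughout, $X=x^2$ and $E=1-X$, also with subscripts or superscripts, and $A=\operatorname{artanh}$. Define
\begin{align*}
\beta(x)&=A(x)-\mu x-\kappa x^3+\sigma x^5, & M(X)&=E^{-1}-3\kappa X+\sigma X^2,\\
B(x)&=A(x)-x/E+2\kappa x^3, & K(X)&=3\kappa-E^{-2}.
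\end{align*}
For $0<x<1$ the $x$-nullcline is the graph of
\[
F(x)=\mu+\kappa x^2+\frac{b-A(x)}{x},\qquad\text{and}\qquad \dot x=\tanh\big(A(x)+x(F(x)-y)\big)-x .
\]
On this graph, let $G=\sigma x^4-F$ be the slow velocity and $\lambda=\partial_x\dot x=xE\,dF/dx$ the fast eigenvalue. Direct differentiation gives the following.

\begin{lemma}\label{lem:id}
We have $G=(\beta-b)/x$, $\lambda=E(B-b)/x$, and
\[
B-\beta=x(\mu-M),\qquad B'(x)=2XK,\qquad \beta'(x)=M-\mu+4\sigma X^2,\qquad M'(X)=2\sigma X-K .
\]
Equilibria are the solutions of $\beta(x)=b$. At an equilibrium, the Jacobian $J$ satisfies
\[
\trace J=\lambda-\varepsilon=E(\mu-M)-\varepsilon,\qquad \det J=\varepsilon(4\sigma X^2E-\lambda)=\varepsilon E\beta' .
\]
\end{lemma}

In this notation the hypotheses of the main theorem of \cite{Source} are
\begin{equation}\tag{H}\label{H}
0\le\mu<1,\qquad \kappa>\tfrac13,\qquad \mu>\min_{[0,1)}M,\qquad \beta'>0\ \text{ on }(-1,1),
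\end{equation}
together with $\varepsilon<\varepsilon_H:=\max_{[0,1)} E(\mu-M)$. The last condition in \eqref{H} is the determinant condition. It makes the equilibrium unique and increasing in $b$.

Assume \eqref{H}. Since $M$ is strictly convex and $M(0)=1$, the equation $M=\mu$ has two roots $X^*<X^\dagger$ in $(0,1)$, with $M'(X^*)<0<M'(X^\dagger)$. Likewise $\trace J/E$ is strictly concave in $X$ and has two simple zeros. They give the Hopf inputs $b^*<b^\dagger$ of \cite{Source}, which tend to $b_0^*=\beta(x^*)$ and $b_0^\dagger=\beta(x^\dagger)$ as $\varepsilon\to0$.

Let $X_c$ be the zero of $K$ in $(0,1)$, and put $b_c=B(x_c)$ and $\mu_c=M(X_c)$. The function $B$ increases from $0$ to $b_c$ and then decreases to $-\infty$. So for $0<b<b_c$ the nullcline is S-shaped: $F$ has a nondegenerate minimum at the \emph{left fold} $x_-<x_c$ and a nondegenerate maximum at the \emph{right fold} $x_+>x_c$. The outer branches attract and the middle branch repels. The equilibrium lies on the middle branch exactly when $b_0^*<b<b_0^\dagger$. At $b_0^*$ it is the left fold, because $K(X^*)>0$. At $b_0^\dagger$ it is the left fold if $\mu<\mu_c$ and the right fold if $\mu>\mu_c$.

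\begin{remark}\label{rem:PB}
Forward trajectories are bounded, since $|\dot x+x|<1$. Under \eqref{H} the equilibrium has $\det J>0$, so by the Poincar\'e--Bendixson theorem every trajectory converges to it or to a periodic orbit. A periodic orbit surrounds the equilibrium and cannot cross the line $x=0$, on which $\dot x=\tanh b$. Hence there is none for $b=0$, and for $b>0$ all of them lie in $(0,1)\times(0,\sigma)$.
\end{remark}

\section{Criticality of the two Hopf bifurcations}\label{sec:local}

We use the coordinate $\xi$ with $d\xi=dx/(xE)$. Then $F_\xi=\lambda$, $X_\xi=2XE$, and Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:xi}
\lambda_\xi=2X(3\kappa E^2-1)-(1+X)\lambda,\qquad G_\xi=4\sigma X^2E-\lambda .
\end{equation}

\begin{theorem}[Criticality Test]\label{thm:crit}
Assume \eqref{H} and $0<\varepsilon<\varepsilon_H$. At the equilibrium for $b=b^*$ or $b=b^\dagger$, let $n=2X(3\kappa E^2-1)-\varepsilon(1+X)$ and $D=4\sigma X^2E-\varepsilon$. The first Lyapunov coefficient is a positive multiple of
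\[
L=n^2-n\big[(3+X+2\varepsilon X)D+\varepsilon(4-6X)\big]-D\big[8X^2-\varepsilon(2-6X-4X^2)\big]-2\varepsilon(2+\varepsilon)XED^2 .
\]
The bifurcation is subcritical if $L>0$ and supercritical if $L<0$.
\end{theorem}

\begin{proof}
Let $\eta=F-y$ and $p=x\eta$. The addition formula for $\tanh$ gives $\dot x=E/(\coth p+x)$. Multiply the vector field by the positive analytic function
\[
\Omega=p(\coth p+x)=1+X\eta+X\eta^2/3+O(\eta^4).
\]
The system becomes $\xi'=\eta$, $\eta'=\lambda\eta-\varepsilon(G+\eta)\Omega$. With $f=\varepsilon-\lambda+\varepsilon XG$, this is
\[
\xi''+\varepsilon G+f\xi'+\varepsilon X(1+G/3)\,\xi'^2+\tfrac13\varepsilon X\,\xi'^3=O(\xi'^4).
\]
At a Hopf point $G=0$, $\lambda=\varepsilon$, $\lambda_\xi=n$ and $G_\xi=D>0$. Formula (3.4.11) of \cite{GH}, in the coordinates $(\xi,-\eta/\sqrt{\varepsilon D})$, gives the coefficient $\alpha$ with
\[
16\alpha=-f_{\xi\xi}-2\varepsilon^2XD+f_\xi\big(G_{\xi\xi}/D+2\varepsilon X\big).
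\]
Here $f_\xi=-n+\varepsilon XD$ and $f_{\xi\xi}=-\lambda_{\xi\xi}+\varepsilon XG_{\xi\xi}+4\varepsilon XED$, so
\begin{equation}\label{eq:alpha}
16\alpha D=D\lambda_{\xi\xi}-nG_{\xi\xi}-2\varepsilon XnD-2\varepsilon(2+\varepsilon)XED^2 .
\end{equation}
Differentiating \eqref{eq:xi} gives
\[
\lambda_{\xi\xi}=(1-7X)n-8X^2+\varepsilon(2-6X-4X^2),\qquad G_{\xi\xi}=(D+\varepsilon)(4-6X)-n .
\]
Substituting in \eqref{eq:alpha} yields $16\alpha D=L$.
\end{proof}

As $\varepsilon\to0$, $L$ tends to $4X^2\ell(X)$, evaluated at $X^*$ or $X^\dagger$, where
\[
\ell(X)=(3\kappa E^2-1)^2-6\sigma XE^2\big(\kappa E(3+X)-1\big).
\]

\begin{proposition}\label{prop:ell}
For $\kappa>1/3$, the polynomial $\ell$ has exactly two zeros in $(0,1)$. They satisfy $X_\on<X_c<X_\off$. Put $\mu_\on=M(X_\on)$ and $\mu_\off=M(X_\off)$. Under \eqref{H}, $\ell(X^*)$ has the sign of $\mu-\mu_\on$, and $\ell(X^\dagger)$ has the sign of $\mu-\mu_\off$.
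\end{proposition}

\begin{proof}
On $(0,X_c)$ the function
\[
\frac{\ell}{E^4K}=K-\frac{2\sigma X(3+X)}{E}-\frac{8\sigma X^2}{E^3K}
\]
decreases strictly from $3\kappa-1$ to $-\infty$. It is smaller than $-M'$, so its zero satisfies $M'(X_\on)<0$. Next, $\ell(X_c)=-8\sigma X_c^2E_c<0$. On $(X_c,1)$ we have $M'>0$ and
\[
\frac{\ell}{XE^2}=X\Big[\frac{2-X}{E}-\frac{(3\kappa-1)E}{X}\Big]^2-6\sigma\big(\kappa E(3+X)-1\big).
\]
The square bracket is positive and increasing there, and $E(3+X)$ decreases. So this function increases strictly to $+\infty$ and has one zero. The sign statements follow because $X^*$ and $X_\on$ lie on the decreasing part of $M$, while $X^\dagger$ and $X_\off$ lie on the increasing part.
\end{proof}

\section{Spike limit cycles for increasing $b$}\label{sec:global}

This section leads to Thm.~\ref{thm:main}. We first treat inputs away from the thresholds. We then recall the canard results needed near a threshold, and study the slow divergence integral at each fold.

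\begin{proposition}\label{prop:away}
Assume \eqref{H} and fix $\zeta>0$. For all small $\varepsilon$ there is no periodic orbit if $0\le b\le b_0^*-\zeta$ or $b\ge b_0^\dagger+\zeta$. There is exactly one, hyperbolic and attracting, if $b_0^*+\zeta\le b\le b_0^\dagger-\zeta$.
\end{proposition}

\begin{proof}
For large $b$ the divergence is negative on $[0,1]\times[0,\sigma]$ for every $\varepsilon$, so there is no cycle. By compactness it suffices to work near one input $b_1\ne b_0^*,b_0^\dagger$. Its equilibrium $(\bar x,\bar y)$ has $\lambda\neq0$, so the nullcline is locally a graph $x=\chi(y)$. The derivative of $\sigma\chi^4-y$ at $\bar y$ is $\det J/(\varepsilon\lambda)$, which has the sign of $\lambda$. Fix a small $\rho$ and let
\[
U=\{|y-\bar y|\le\rho,\ |x-\chi(y)|\le\rho^2\}.
\]
For $(b,\varepsilon)$ near $(b_1,0)$, the set $U$ is forward invariant with negative divergence if $\lambda<0$, and backward invariant with positive divergence if $\lambda>0$. By Bendixson's criterion no cycle meets $U$.

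A cycle crosses the horizontal line through the equilibrium on both sides of it. Suppose $\lambda<0$. If $b_1=0$, the left crossing is in $U$ by Remark~\ref{rem:PB}. If $b_1>0$, one side contains no other point of the nullcline, and the fast flow carries that side into the interior of $U$ in bounded time. In both cases no cycle exists. Suppose $\lambda>0$. The left crossing lies outside $U$, so the fast flow carries it to the left branch. Every cycle therefore follows the singular relaxation cycle. Near that cycle there is exactly one periodic orbit, and it is hyperbolic and attracting \cite[Thm.~2.1]{KS}.
\end{proof}

Now fix $b=b_0\in(0,b_c)$ such that the only equilibrium is a fold $x_0\in\{x_-,x_+\}$. The ratio
\[
S=G/\lambda
\]
is analytic at $x_0$. It is positive on $(0,x_+)$ if $x_0=x_-$, and negative on $(x_-,1)$ if $x_0=x_+$. At $x_0$, formula \eqref{eq:alpha} with $\varepsilon=0$ gives
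\begin{equation}\label{eq:Sxi}
S_\xi=\frac{nG_{\xi\xi}-D\lambda_{\xi\xi}}{2n^2}=-\frac{\ell(X_0)}{2(3\kappa E_0^2-1)^2}.
\end{equation}

Let $H=F(x_+)-F(x_-)$. For $0<w<H$, let $x_1<x_0<x_2$ be the points on the two branches adjacent to $x_0$ with $|F(x_i)-F(x_0)|=w$. The canard cycle without head $\Gamma(w)$ consists of the nullcline over $[x_1,x_2]$ and the horizontal segment joining its ends. The canard cycle with head $\Gamma(2H-w)$ leaves the middle branch at the same point, but in the other direction, and returns by way of the other fold. The limiting cases are the fold point $\Gamma(0)$, the transitory cycle $\Gamma(H)$ and the relaxation cycle $\Gamma(2H)$. This is the configuration of the van der Pol equation.

The slow divergence integral is $I(w)=\int dy/S$, taken along the oriented slow arcs of $\Gamma(w)$. It is continuous, $I(0)=0$ and $I(2H)<0$. On $(H,2H)$ we have $I'<0$, because the repelling arc shrinks and an attracting arc grows. At either fold,
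\begin{equation}\label{eq:Iprime}
I'(w)=\frac1{S(x_2)}-\frac1{S(x_1)},\qquad 0<w<H .
\end{equation}

\begin{proposition}[Known Canard Results]\label{prop:known}
In this setting assume $M'(X_0)\neq0$ and $S_\xi(x_0)\neq0$. For small $\zeta>0$, $|b-b_0|\le\zeta$ and small $\varepsilon$, the following hold.
\begin{enumerate}[(i)]
\item \cite[Thms.~3.1--3.3, 3.5]{KS} The periodic orbits, with their inputs, form one continuous arc. It starts at the Hopf point and runs through cycles uniformly Hausdorff close to $\Gamma(w)$ as $w$ goes from $0$ to $2H$. It continues as a relaxation cycle up to $|b-b_0|=\zeta$, on the side where the equilibrium is unstable. For $w$ in a compact subset of $(0,2H)$, the equilibrium at the corresponding input has
\begin{equation}\label{eq:trcanard}
\trace J=\varepsilon S_\xi(x_0)+O(\varepsilon^{3/2}).
\end{equation}
\item \cite{DR96,DR09,DDR14,DDRbook} At each input there is at most one cycle near $\Gamma(0)$, and at most one near $\Gamma(w)$ if $I(w)\ne0$. It is hyperbolic. It is attracting if $S_\xi(x_0)>0$, respectively $I(w)<0$, and repelling otherwise. There are at most two cycles near $\Gamma(w)$ if $w\neq H$ is a simple zero of $I$. There are at most two near $\Gamma(H)$ if $I(H)=0$ \cite[Thm.~1]{DDR14}.
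\end{enumerate}
In (ii), ``near'' refers to a Hausdorff neighborhood independent of $b$ and $\varepsilon$.
\end{proposition}

\begin{remark}
These results require an S-shaped nullcline with a nondegenerate canard point and no other equilibrium. Nondegeneracy holds because $F''(x_\pm)\ne0$, $\partial_x\dot y\ne0$, and the value $M-\mu$ of $G$ at the moving fold has $b$-derivative $2x_0M'(X_0)/B'(x_0)\neq0$. In the canonical coordinates of \cite{KS}, the criticality constant $-a_2+3a_3-2a_4-2a_5$ equals $-4S'(0)$, and the trace at the maximal canard is $\varepsilon S'(0)+O(\varepsilon^{3/2})$. Undoing the scalings introduces the factor $-\partial_y\dot x=xE$, which gives \eqref{eq:trcanard}.
\end{remark}

We will show that $\Delta(w)=S(x_2)-S(x_1)$ has positive derivative at each of its zeros. Suppose $S(x_1)=S(x_2)=S_*$, and let $N=G-S_*\lambda$. Then $N$ vanishes at $x_1,x_0,x_2$, and the derivative of $S$ with respect to $y$ along the nullcline is
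\[
\Xi_i=N_\xi(x_i)/\lambda(x_i)^2\qquad\text{at }x_i,\quad i=1,2 .
\]
So $\Delta'=\Xi_2-\Xi_1$ at the left fold and $\Delta'=\Xi_1-\Xi_2$ at the right fold. Below, $g[u_1,\dots,u_j]$ is a divided difference and $h_j$ is the complete homogeneous symmetric polynomial of degree $j$. The divided difference of $x^j$ at $i+1$ nodes is $h_{j-i}$ of those nodes.

\begin{proposition}\label{prop:left}
Assume \eqref{H} and $x_0=x_-$. If $\Delta(w)=0$ and $0<w<H$, then $\Delta'(w)>0$.
\end{proposition}

\begin{proof}
Let $\Pi(x)=x(F(x)-F(x_1))$ and $\mathcal N=xN$. Then
\[
\Xi_i=\frac{\mathcal N'(x_i)}{E_i\,\Pi'(x_i)^2}.
\]
We compare three ratios with $\varrho=(x_1+2x_2)/(2x_1+x_2)>1$.

\emph{Step 1: the nullcline.} Up to an affine function, $\Pi=(\kappa-\frac13)x^3-\sum_{j\ge2}x^{2j+1}/(2j+1)$. Hence
\[
\Pi=(x-x_1)(x-x_2)(x+x_1+x_2)\,\omega(x),\qquad
\omega=\kappa-\tfrac13-\sum_{j\ge2}\frac{h_{2j-1}(x,x_1,x_2)}{(2j+1)\,h_1(x,x_1,x_2)} .
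\]
The function $\omega$ is positive on $[x_1,x_2]$. It is nonincreasing, because $h_1\partial_xh_j\ge h_1h_{j-1}\ge h_j$. Therefore
\begin{equation}\label{eq:L1}
|\Pi'(x_2)/\Pi'(x_1)|\le\varrho .
\end{equation}
Write $F-F(x_1)=g\omega$, where $g<0$ on $(x_1,x_2)$ and $g'=2x-x_1x_2(x_1+x_2)/x^2$. From $F'(x_0)=0$ we get $g'(x_0)\le0$. With $x_1=\hat x(1-u)$ and $x_2=\hat x(1+u)$, this says $x_0\le \hat x(1-u^2)^{1/3}\le \hat x(1-u^2/3)$. Thus
\begin{equation}\label{eq:L2}
\frac{x_2-x_0}{x_0-x_1}\ge\frac{3+u}{3-u}=\varrho .
\end{equation}

\emph{Step 2: the function $\mathcal N$.} We have $\mathcal N=\beta-b-S_*E(B-b)$ with $S_*>0$, and
\[
EB=2(\kappa-\tfrac13)x^3-2\kappa x^5-\sum_{j\ge2}\frac{2x^{2j+1}}{4j^2-1}.
\]
So the Taylor coefficients $c_j$ of $\mathcal N$ satisfy
\[
c_1=1-\mu>0,\qquad c_3=-(\kappa-\tfrac13)(1+2S_*)<0,\qquad c_4=0,\qquad c_j\ge0\quad(j\ge5).
\]
Write $\mathcal N=\pi q$, where
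\[
\pi=(x-x_1)(x-x_0)(x-x_2),\qquad q(x)=c_3+\sum_{j\ge2}c_{j+3}\,h_j(x,x_1,x_0,x_2).
\]
Then $q'\ge0$ on $[0,1)$. Since $c_1=\pi'(0)q(0)+\pi(0)q'(0)>0$ and $\pi(0)<0<\pi'(0)$, we have $q(0)>0$. Hence $q>0$.

Let $\mathbf u=(x_1,x_1,x_0,x_2)$ and $j\ge2$. Comparing monomials gives
\[
h_j(\mathbf u)\le(2x_1+x_2)h_{j-1}(\mathbf u)+x_0^j\le(2x_1+x_2)h_{j-1}(\mathbf u,x_2),
\]
where the second step uses $h_{j-1}(\mathbf u,x_2)\ge h_{j-1}(\mathbf u)+x_2^{j-1}$. It follows that
\[
h_j(x_2,x_1,x_0,x_2)=h_j(\mathbf u)+(x_2-x_1)h_{j-1}(\mathbf u,x_2)\ge\varrho\,h_j(\mathbf u).
\]
Also $c_3>\varrho c_3$. So $q(x_2)>\varrho\,q(x_1)$. Both $\Xi_i$ are positive, and \eqref{eq:L1} and \eqref{eq:L2} give
\[
\frac{\Xi_2}{\Xi_1}=\frac{x_2-x_0}{x_0-x_1}\cdot\frac{q(x_2)}{q(x_1)}\cdot\frac{\Pi'(x_1)^2}{\Pi'(x_2)^2}\cdot\frac{E_1}{E_2}>1. \qedhere
\]
\end{proof}

At the right fold the determinant condition is needed quantitatively. Let $\mathcal A(X)=A(x)/x=\int_0^1(1-v^2X)^{-1}dv$.

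\begin{lemma}\label{lem:par}
Assume \eqref{H}, $M(X_0)=\mu$ and $b=B(x_0)>0$. Put $t=X_0/E_0$. Then
\[
\gamma:=\frac{b}{x_0t}\Big(1+\frac{X_0}{1+x_0}\Big)\ge\frac{t-3}{5}.
\]
\end{lemma}

\begin{proof}
We may assume $t>3$. For $0<u\le1/\sqrt5$, eliminate $\sigma$ from $\beta'(\sqrt{uX_0})>0$ using $M(X_0)=\mu$. This gives
\[
\frac1{1-uX_0}+3(5u^2-u)\kappa X_0-\frac{5u^2}{E_0}>(1-5u^2)\mu\ge0 .
\]
Taking $u=1/5$ gives $t<5$. Taking $u=1/3$ gives $2\kappa X_0>(1+t)\big(\frac53-\frac9{3+2t}\big)$. Since $4t-21<0$,
\[
\frac b{x_0}=\mathcal A(X_0)-(1+t)+2\kappa X_0>\mathcal A(X_0)+\frac{(1+t)(4t-21)}{3(3+2t)}>\mathcal A(X_0)+\frac{4t-21}6 .
\]
The function $\mathcal A(X_0)=\int_0^1\frac{(1+t)\,dv}{1+(1-v^2)t}$ is concave in $t$. At $t=3$ it equals $\frac2{\sqrt3}\log(2+\sqrt3)>1.5$, and at $t=5$ it equals $\sqrt{6/5}\,\log(\sqrt5+\sqrt6)>1.6$. So the last expression in the display exceeds the convex function $t(t-3)/7$ at both ends of $[3,5]$, and hence throughout. Finally, $1+X_0/(1+x_0)>7/5$ for $X_0\ge3/4$.
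\end{proof}

\begin{proposition}\label{prop:right}
Assume \eqref{H} and $x_0=x_+$. If $\Delta(w)=0$ and $0<w<H$, then $\Delta'(w)>0$.
\end{proposition}

\begin{proof}
In this proof all derivatives and divided differences are taken in $X$. Put
\[
r=-S_*>0,\quad \delta_i=|X_i-X_0|,\quad \vartheta=\delta_1/\delta_2,\quad P=X_2/X_1,\quad R=E_1/E_2 .
\]
We have $F=\mu+\kappa X+\Phi$ and $\lambda=E(2\kappa X-\Phi)-1$, where
\begin{equation}\label{eq:nu}
\Phi(X)=bX^{-1/2}-\mathcal A(X)=\int\frac{d\nu(\tau)}{X-\tau}.
\end{equation}
The positive measure $\nu$ has density $b/(\pi\sqrt{-\tau})$ on $\tau<0$, density $1/(2\sqrt\tau)$ on $\tau>1$, and no mass on $[0,1]$.

\emph{Step 1: growth of the eigenvalue.} Define $m$ by $\lambda=X(X_0-X)m$, so that $F'=(X_0-X)m/(2E)$. It is positive on $[X_1,X_2]$, and we write $m_i=m(X_i)$. From $m=-2E\,F'[X_0,X]$ and $2\mathcal A'=E^{-1}-\int_0^1v^2(1-v^2X)^{-1}dv$ we get
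\[
m=\frac1{E_0}-\int_0^1\frac{v^4}{1-v^2X_0}\,\frac{1-X}{1-v^2X}\,dv-bEC(X),\qquad
XC(X)=\frac1{x_0^3}\Big(1+\frac{X_0}{x(x+x_0)}\Big).
\]
The integral, $C$ and $XC$ are positive and decreasing. Hence $m<1/E_0$ and $Xm'\ge bXC\ge bC(1)$. So $m$ increases and $Xm'/m\ge bE_0C(1)=\gamma$. By Lemma~\ref{lem:par},
\begin{equation}\label{eq:R1}
(m_2/m_1)^5\ge P^{\,t-3}.
\end{equation}

\emph{Step 2: asymmetry of the fold.} The equality $F(X_1)=F(X_2)$ reads $\int_{X_1}^{X_2}(X-X_0)\,m/E\,dX=0$. Both $m/E$ and $Xm$ are positive and increasing. So the integrals of $X-X_0$ and of $(X-X_0)/(XE)=E_0/E-X_0/X$ over $[X_1,X_2]$ are nonpositive. That is,
\begin{equation}\label{eq:R2}
X_1+X_2\le2X_0,\qquad R\le P^{\,t}.
\end{equation}
Write $F=F(X_0)-(X-X_0)^2\phi$. Then $\phi=-\int(X_0-\tau)^{-2}(X-\tau)^{-1}d\nu$ by \eqref{eq:nu}. Also $\phi(X_i)=w/\delta_i^2$, so $\delta_1^2\delta_2^2\,\phi[X_1,X_2]=w(\delta_1-\delta_2)$. Therefore
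\begin{align*}
\delta_2^2|F'(X_2)|-\delta_1^2|F'(X_1)|
&=\delta_2^4\phi'(X_2)+\delta_1^4\phi'(X_1)-2w(\delta_1-\delta_2)\\
&=\int\Big(\frac{\delta_2^2}{X_2-\tau}-\frac{\delta_1^2}{X_1-\tau}\Big)^2\frac{d\nu}{(X_0-\tau)^2}\ \ge0 .
\end{align*}
(This is the classical positivity of the Loewner matrix of a Pick function \cite{Donoghue}.) It says that $\vartheta^3\le R\,m_2/m_1$. With \eqref{eq:R1} and \eqref{eq:R2} we obtain $\vartheta^3\le P^3(m_2/m_1)^6$, that is,
\begin{equation}\label{eq:R3}
X_1\delta_1m_1^2\le X_2\delta_2m_2^2 .
\end{equation}

\emph{Step 3: a bound on $r$.} Since $G(X_i)=\sigma(X_i^2-X_0^2)+w$, the equations $N(X_i)=0$ are
\[
\sigma+\frac{w}{X_i^2-X_0^2}=\frac{rX_im_i}{X_i+X_0},\qquad i=1,2 .
\]
Subtracting them and using $m_1\le m_2$ gives $rm_2X_0\le w(X_1+X_2)/(\delta_1\delta_2)$. So $r\le2w/(m_2\delta_1\delta_2)$ by \eqref{eq:R2}. Since $(X-X_0)/E$ is increasing,
\[
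2w=\int_{X_0}^{X_i}\frac{(X-X_0)\,m}{E}\,dX\le\frac{m_2\delta_i^2}{E_i},\qquad i=1,2 .
\]
Combining these bounds, and using $E_0=(\delta_2E_1+\delta_1E_2)/(\delta_1+\delta_2)$, we find
\begin{equation}\label{eq:R4}
rE_1\le\vartheta,\qquad rE_2\le1/\vartheta,\qquad rE_0\le1 .
\end{equation}

\emph{Step 4: the function $N$.} Write $N=(X-X_1)(X-X_0)(X-X_2)Q(X)$. We claim that
\begin{equation}\label{eq:R5}
Q(X_1)>0,\qquad E_1Q(X_1)-E_2Q(X_2)>0 .
\end{equation}
Up to a quadratic polynomial, $N=-(1+rE)\Phi$. Hence
\[
Q(X)=\int\frac{\big(1+r(1-\tau)\big)\,d\nu(\tau)}{(X_1-\tau)(X_0-\tau)(X_2-\tau)(X-\tau)} .
\]
The range $\tau<0$ contributes positively to both quantities in \eqref{eq:R5}, since $E/(X-\tau)$ is positive and decreasing in $X$. For $\tau=1+u>1$, put $W(u)=(u+E_0)(u+E_1)^2(u+E_2)^2$. The two contributions are
\begin{equation}\label{eq:R6}
\frac12\int_0^\infty\frac{(u+E_2)(1-ru)}{W(u)\sqrt{1+u}}\,du,\qquad
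\frac{E_1-E_2}2\int_0^\infty\frac{u(1-ru)}{W(u)\sqrt{1+u}}\,du .
\end{equation}
Let $W_0(u)=(u+\frac1r)(u+\frac\vartheta r)^2(u+\frac1{\vartheta r})^2$. The substitution $u\mapsto1/(r^2u)$ shows that
\[
\int_0^\infty\frac{u(1-ru)}{W_0(u)}\,du=0 .
\]
This integrand is positive for $u<1/r$ and negative for $u>1/r$. By \eqref{eq:R4}, $W_0/W$ is nonincreasing. So each integrand in \eqref{eq:R6} is this one multiplied by a positive, strictly decreasing function. Both integrals are therefore positive, which proves \eqref{eq:R5}.

Finally, since $N_\xi=2XEN'$,
\[
\Xi_i=2(X_2-X_1)\,\frac{E_iQ(X_i)}{X_i\delta_im_i^2}.
\]
By \eqref{eq:R3} and \eqref{eq:R5}, $\Xi_1>\Xi_2$.
\end{proof}

We can now describe the periodic orbits at every input. Define
\[
c(X)=\frac{\sigma X^{3/2}\,\ell(X)}{E\,|M'(X)|\,(3\kappa E^2-1)^2}.
\]

\begin{theorem}[Global Spiking Thresholds]\label{thm:main}
Assume \eqref{H} and $\mu\notin\{\mu_\on,\mu_\off,\mu_c\}$. There is $\varepsilon_0>0$, independent of $b$, such that for each $\varepsilon\in(0,\varepsilon_0)$ there are inputs $0<\underline b\le b^*<b^\dagger\le\overline b$ with the following properties.
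\begin{enumerate}[(a)]
\item If $b^*<b<b^\dagger$, then \eqref{eq:sys} has exactly one periodic orbit. It is hyperbolic and attracts every nonconstant trajectory.
\item If $0\le b<\underline b$ or $b>\overline b$, the equilibrium is globally asymptotically stable.
\item If $\mu<\mu_\on$, the bifurcation at $b^*$ is supercritical, $\underline b=b^*$, and (b) also holds at $b^*$. If $\mu>\mu_\on$, it is subcritical and
\[
b^*-\underline b=c(X^*)\,\varepsilon+O(\varepsilon^{3/2})>0 .
\]
There are then exactly two periodic orbits for $\underline b<b<b^*$, and exactly one at each end of this window.
\item If $\mu<\mu_\off$, the bifurcation at $b^\dagger$ is supercritical, $\overline b=b^\dagger$, and (b) also holds at $b^\dagger$. If $\mu>\mu_\off$, it is subcritical and
\[
\overline b-b^\dagger=c(X^\dagger)\,\varepsilon+O(\varepsilon^{3/2})>0 .
\]
There are then exactly two periodic orbits for $b^\dagger<b<\overline b$, and exactly one at each end of this window.
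\end{enumerate}
In particular, there are at most two periodic orbits at any input.
\end{theorem}

\begin{proof}
The criticality statements follow from Thm.~\ref{thm:crit} and Prop.~\ref{prop:ell}. The attraction statements follow from the counts and Remark~\ref{rem:PB}. By Prop.~\ref{prop:away}, it remains to count cycles for $|b-b_0|\le\zeta$, where $b_0\in\{b_0^*,b_0^\dagger\}$ and $\zeta$ is small. We treat $b_0^*$. The argument at $b_0^\dagger$ is the same with the direction of $b$ reversed. Prop.~\ref{prop:known} applies at both, by \eqref{eq:Sxi} and the restriction on $\mu$. By Props.~\ref{prop:left} and \ref{prop:right}, $\Delta$ has at most one zero in $(0,H)$, where it passes from negative to positive. For small $w$ it has the sign of $S_\xi(x_0)$.

Suppose $\mu<\mu_\on$, so that $S_\xi(x_0)>0$. Then $\Delta>0$, and $I<0$ on $(0,2H]$ by \eqref{eq:Iprime}. By Prop.~\ref{prop:known}(ii) and compactness, every cycle on the arc is hyperbolic and attracting, and $b$ is locally injective along the arc. So $b$ increases strictly from $b^*$ to $b_0+\zeta$. This gives one cycle for $b>b^*$ and none for $b\le b^*$.

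Suppose $\mu>\mu_\on$, so that $S_\xi(x_0)<0$. As $w\to H$ we have $\Delta\to+\infty$, because $\lambda$ vanishes at the other fold. So $I'$ is first positive and then negative, and $I$ has exactly one zero $w_0$ in $(0,2H)$. Either $w_0=H$ or $w_0$ is simple. Fix a small $\rho>0$. As before, $b$ is strictly monotone on the parts of the arc with $w\le w_0-\rho$ and with $w\ge w_0+\rho$. It decreases on the first part, since the Hopf bifurcation is subcritical. It increases on the second, which ends at $b_0+\zeta$.

On the part with $|w-w_0|\le2\rho$, the input first decreases, finally increases, and takes each value at most twice by Prop.~\ref{prop:known}(ii). An interior local maximum would lie between two interior local minima, and some value would then be taken three times. Hence, along the whole arc, $b$ decreases strictly from $b^*$ to a minimum $\underline b$ and then increases strictly. This gives the counts in (a)--(c).

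By \eqref{eq:trcanard}, the part with $|w-w_0|\le2\rho$ lies in $b<b^*$. So the cycle for $b\ge b^*$ has $I<0$ and is hyperbolic and attracting. The minimum $\underline b$ is attained on that part, so \eqref{eq:trcanard} holds at $\underline b$. By Lemma~\ref{lem:id}, $d(\trace J)/db=-E_0M'(X_0)/(2\sigma x_0^3)$ at $b_0$, and $b^*=b_0+O(\varepsilon)$. Together with \eqref{eq:Sxi}, this gives the width of the window.
\end{proof}

The bound of two cycles fails without the determinant condition, even at an input where the equilibrium is unique.

\begin{proposition}\label{prop:three}
Let $0\le\mu<1$. There are $\kappa>1/3$ and $\sigma>0$ such that, for every small $\varepsilon$, some input gives a unique, unstable equilibrium surrounded by at least three limit cycles.
\end{proposition}

\begin{proof}
For small $\delta>0$ take $X_0=1-\delta$ and $3\kappa=\frac25\delta^{-3/2}$. Define $\sigma$ by $M(X_0)=\mu$, and let $b_0=B(x_0)$. Then $\sigma=3\kappa(1+O(\sqrt\delta))$ and $b_0\sim2\kappa$. Since $K(X_0)<0$, we have $x_0=x_+$ and $M'(X_0)>0$. For $|x|\ge\frac12$ we have $\beta'>0$, and for $|x|\le\frac12$ we have $|\beta|\le2+\kappa/8+\sigma/32<b_0$. So the equilibrium is unique for $b$ near $b_0$.

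Put $E=\delta v$ and $w=F(x_0)-F$. By \eqref{eq:xi},
\[
v\lambda_v=1-\tfrac25\sqrt\delta\,v^2+\frac{1+X}{2X}\lambda,\qquad 2Xv\,w_v=\lambda,\qquad \lambda=w=0\ \text{ at }v=1 .
\]
Hence $\lambda=(v-1)\big(1-\frac25\sqrt\delta\,v+O(\delta)\big)$ and $2w=(v-1-\log v)(1+O(\sqrt\delta))$. These estimates hold with derivatives on compact subsets of $v>0$. Since $G=\sigma(X^2-X_0^2)+w$,
\[
-\frac{2\sigma\delta}{S}=1+\tfrac58\sqrt\delta\,\big(1+\Theta(v)\big)+O(\delta),\qquad
\Theta(v)=-\tfrac{16}{25}v-\frac{\log v}{v-1}.
\]
As $\Theta'(1)=\frac12-\frac{16}{25}<0$, we get $S_\xi(x_0)>0$. By \eqref{eq:Iprime}, a positive multiple of $I'(w)$ converges locally uniformly to $\Theta(v_1)-\Theta(v_2)$ as $\delta\to0$, where $v_1>1>v_2$ solve $v-1-\log v=2w$. As $w\to\infty$ we have $v_1\sim2w$ and $\log v_2\sim-2w$, so this limit is asymptotic to $\frac{18}{25}w$. Thus $I(w)>0$ for some fixed $w$ and all small $\delta$.

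Fix such a $\delta$. For small $\varepsilon$, Prop.~\ref{prop:known} gives a hyperbolic repelling cycle near $\Gamma(w)$. At its input the equilibrium is a source, by \eqref{eq:trcanard}. The Poincar\'e--Bendixson theorem gives one more limit cycle inside it and one outside it.
\end{proof}

\section{Tunability of spiking onset and limits of frequency encoding}\label{sec:tune}

Thm.~\ref{thm:main} shows that the basal sensitivity selects the type of onset. For $\mu<\mu_\on$, the input $b^*$ is a threshold for all initial conditions. For $\mu>\mu_\on$ there is hysteresis: rest is stable up to $b^*$, while spiking persists down to $\underline b$. In the window between them, the inner cycle bounds the basin of the rest state.

Both types occur for the gains $\kappa=3$, $\sigma=22$ used in \cite{Source}. There \eqref{H} holds for $0.32\le\mu\le0.85$, and $\mu_\on\approx0.63$. So the bound of two cycles is attained. The second window also occurs: $(\mu,\kappa,\sigma)=(0.24,1.5,0.54)$ satisfies \eqref{H}, with $X^\dagger=2/3$ and $\ell(X^\dagger)=0.05$.

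Thm.~\ref{thm:crit} can be applied directly at the parameters of \cite[Fig.~2]{Source}, namely $\mu=0.8$, $\kappa=3$, $\sigma=22$, $\varepsilon=0.05$. At $b^*$ we find $X\approx0.0350$, $n\approx0.465$, $D\approx0.054$ and $L\approx0.056$. That bifurcation is therefore subcritical. By Remark~\ref{rem:PB}, a second cycle surrounds the small unstable one for inputs just below $b^*$.

We turn to frequency. The simulations in \cite{Source} show it increasing over the inputs studied, and singular perturbation is suggested there as a way to prove monotonicity on the whole spiking interval. For fixed $b\in(b_0^*,b_0^\dagger)$, the period multiplied by $\varepsilon$ converges to the slow travel time \cite{MR}
\[
T(b)=\int_{x_L}^{x_-}\frac{B-b}{x(\beta-b)}\,dx-\int_{x_+}^{x_R}\frac{B-b}{x(\beta-b)}\,dx .
\]
Here $x_L<x_-$ and $x_R>x_+$ are the landing points, defined by $F(x_L)=F(x_+)$ and $F(x_R)=F(x_-)$.

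\begin{proposition}\label{prop:freq}
Assume \eqref{H} and $\mu\ne\mu_c$. Then $T'(b)\to-\infty$ as $b\downarrow b_0^*$, and $T'(b)\to+\infty$ as $b\uparrow b_0^\dagger$. Consequently there are inputs $b_1<b_2<b_3<b_4$ in $(b_0^*,b_0^\dagger)$ such that, for all small $\varepsilon$, the spiking frequency is higher at $b_2$ than at $b_1$ and lower at $b_4$ than at $b_3$.
\end{proposition}

\begin{proof}
The integrand vanishes at $x_\pm$. The landing points depend smoothly on $b\in[b_0^*,b_0^\dagger]$, and $\beta\ne b$ there. Using $B-\beta=x(\mu-M)$, we get
\[
T'(b)=\int_{x_L}^{x_-}\frac{\mu-M}{(\beta-b)^2}\,dx+\int_{x_+}^{x_R}\frac{M-\mu}{(\beta-b)^2}\,dx+O(1).
\]
Let $b$ approach an endpoint, let $x_0$ be the limiting equilibrium, and let $x_f$ be the fold that tends to $x_0$. The integral at the other fold stays bounded. Put $\rho=|\beta(x_f)-b|=x_f|\mu-M(X_f)|$, so that $\rho\to0$, and put $u=|x-x_f|$. On the attracting branch ending at $x_f$, the quantity $|\beta-b|$ is comparable to $\rho+u$, because $\beta'>0$. At either fold the numerator is $2x_fM'(X_f)u+O(\rho+u^2)$. The error term contributes $O(1)$. The main term has the sign of $M'(X_0)$ and size comparable to $\log(1/\rho)$. The result follows from $M'(X^*)<0<M'(X^\dagger)$.
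\end{proof}

\section{Discussion}

For slow recovery and nonexceptional basal sensitivity, the hypotheses that give two Hopf bifurcations in \cite{Source} determine the long-term behavior of S-NOD at every constant input. Rest and spiking can coexist only in at most two windows of width $O(\varepsilon)$, and explicit inequalities on $\mu$ tell a designer whether they are present. Prop.~\ref{prop:freq} shows that an input can be decoded from the spiking frequency only on part of the spiking interval.

Our bound $\varepsilon_0$ is not explicit, and we have not proved the cycle count on the whole range $\varepsilon<\varepsilon_H$ covered by the criticality test. At the three excluded values of $\mu$, Prop.~\ref{prop:away} still applies, but a neighborhood of the degenerate threshold is not treated. Prop.~\ref{prop:three} shows that a classification without the determinant condition must allow more than two limit cycles.

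\end{document}
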